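# Leaving informational cascades in finite-horizon games: A parity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether forward-looking players who are already in an informational cascade have to stay in it. The setting is the finite-horizon investment game of Vasal and Anastasopoulos. Each of $N$ players privately learns his own binary type, and investing pays $\lambda$ times that type plus $1-\lambda$ times the average type of the others. We start the game strictly inside the cascade set, with no type publicly known. If $N$ is odd or $\lambda>1/N$, then, under a generic no-ties condition, there are sequential equilibria in which the probability that anyone's last action differs from his full-information action is exponentially small in the horizon $T$. If in addition players know their own types and $T$ is large, a pure structured equilibrium removes all such mistakes from the third period on. If $N$ is even and $\lambda<1/N$, the probability of a mistake is at least $cT^{-3N/2}$ in every period of every Nash equilibrium, however accurate the private observations are. For symmetric cascades in which players know their own types, we also find the exponential growth rate in $N$ of the shortest horizon at which an equilibrium can leave the cascade.

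## I. Introduction

A group that learns by watching its members act can stop learning long before it has used what they know. In the classical models [1], [2], [3], this happens when public evidence outweighs any private observation. Each player acts once, so he has no reason to take a bad action in order to inform others, and the resulting informational cascade is permanent.

Vasal and Anastasopoulos [4] extended the notion of a cascade to players who act throughout a finite horizon. In their investment game, they identified a set of common beliefs at which it is an equilibrium for every player to repeat one action regardless of his observations. Each player goes on learning his own type, but the group learns nothing. All players may come to know that their own types are low and keep investing, because each believes that the others' types are high.

We ask whether a different equilibrium, started from the same belief, can recover the lost information. There is a good reason to expect that it cannot. A player in a cascade can communicate only by taking an action that is bad for every one of his types. Actions do not enter other players' rewards, so he can be repaid only with information. With a finite horizon someone has to speak last, and that player cannot be repaid at all.

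This argument overlooks the possibility that the last speaker reveals his type for free, because by then it decides his own action. We show that whether the group can exploit this fully depends on the parity of $N$ and on the weight $\lambda$ that a player puts on his own type.

### A. Contributions

All results concern games that start in a strict cascade (Definition 1). A *mistake* is an action that the player would not take if he knew all types.

(a) Let $N$ be odd or $\lambda>1/N$, and exclude the finitely many $\lambda$ that produce ties at the given belief. If players know their own types and the horizon exceeds an explicit bound, one non-myopic period eliminates all mistakes from period 3 on (Theorem 1).

(b) Under the same conditions on $N$ and $\lambda$, let players learn their types through the noisy, action-dependent observations of [4]. We construct sequential equilibria with exponentially small mistake probability in the last period, and others with $O(\log T)$ expected mistakes in total (Theorem 2 and Corollary 1). When the noise does not depend on actions, the last-period error is optimal up to a constant factor among all strategy profiles.

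(c) If $N$ is even and $\lambda<1/N$, every Nash equilibrium has mistake probability at least $cT^{-3N/2}$ in every period (Theorem 3). Ties aside, the condition in (a) is therefore necessary and sufficient for exponentially small error.

(d) For symmetric cascades in which players know their own types, herding is the only equilibrium outcome up to a horizon that is exponential in $N$. We determine the exponent (Theorem 4).

### B. Relevant literature

*1) Learning by long-lived players.* Bistritz, Heydaribeni and Anastasopoulos [6] study players who may postpone an irreversible purchase. They show that cascades on a bad product can be avoided when the horizon is infinite and there is no discounting. The speed of learning when all players repeatedly receive signals about one common state is studied in [7], [8] and, most recently, by Liu [9]. There a player can reach exponentially small error on his own. Here his observations say nothing about the other types, so the rate depends on what others are willing to disclose.

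*2) Costly exchange of information.* The closest work is by Rosenberg, Solan and Vieille [5], from which we take the idea of repaying a costly disclosure with information. They prove a folk theorem for two patient players using an exchange with no last round, and show that their two-coin example yields no gain from exchange when the horizon is finite. They also give a three-action example with full exchange in two stages. They note that it is limited to intermediate priors and to players with no private information about their own rewards. Their model assumes that what a player knows about his own reward is independent of what he knows about the other's. In [4] these are the same piece of information, and our construction relies on this.

The idea that a costly action is worthwhile because it may be pivotal appears in Lohmann [10]. Theorem 3 is in the spirit of Grossman and Stiglitz [11], in that some uncertainty must survive to sustain incentives.

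Section II describes the model. Section III constructs equilibria that leave a cascade, and Section IV gives the limits on doing so. Section V concludes. The proofs are in the appendices.

## II. General model

### A. Notation

Superscripts index players and subscripts index periods. The index $-i$ denotes the players other than $i$, and $h_t=a_{1:t-1}$ is the public history. We write $y^+=\max(y,0)$ and $v(q)=\min(q,1-q)$. The Kullback–Leibler divergence between Bernoulli laws is $D(\cdot\|\cdot)$.

### B. Model

We use the game of [4, Sec. IV-A], started from a common belief $\pi=(\pi^i)_{i=1}^N$, where $N\ge2$. Each $\pi^i$ is a finitely supported law on $[0,1]$, as is every belief that can arise in that game.

Independently across players, player $i$ privately receives a belief $\xi^i_1\sim\pi^i$. His type $x^i\in\{-1,1\}$ equals $1$ with probability $\xi^i_1$ and never changes. Players *know their types* if every $\pi^i$ is supported on $\{0,1\}$.

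In periods $t=1,\dots,T$ the players simultaneously choose public actions $a^i_t\in\{0,1\}$, where $1$ means investing. Player $i$ then privately observes $x^i$ through a binary symmetric channel with crossover probability $p_{a^i_t}$, where $0\le p_1\le p_0<1/2$. He updates his belief to $\xi^i_{t+1}$. Rewards are not observed. He maximizes the expected sum of

$$a^i_t\Big(\lambda x^i+\frac{1-\lambda}{N-1}\sum_{j\ne i}x^j\Big),\qquad 0<\lambda<1.$$

We rescale this reward to $a^i_tu^i$, where

$$u^i=\rho x^i+z^i,\qquad z^i=\sum_{j\ne i}x^j,\qquad \rho=\frac{(N-1)\lambda}{1-\lambda}.$$

Note that $\rho>1$ exactly when $\lambda>1/N$. A player *announces* if he invests when his type is $1$ and does not invest when it is $-1$.

The following is [4, Lemma 3]. It holds because the joint probability of types, observations and actions has one factor for each player.

**Fact 1.** *Under any strategy profile, the players' types and private histories are independent across players given the public history. The conditional law for player $i$ depends only on that history and on his own strategy.*

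Hence a player's belief about the others does not depend on his private history. Also, the update at $h_t$ of the belief about $x^i$ depends on $a_t$ only through $a^i_t$.

### C. Solution concepts

A structured perfect Bayesian equilibrium (SPBE) [4] is one in which player $i$'s action depends only on $t$, the current common belief and $\xi^i_t$. In our SPBEs, a zero-probability action by a player leaves the belief about his type unchanged. Theorem 2 uses sequential equilibrium [12]. The lower bounds hold for all Nash equilibria, including mixed ones.

### D. Cascades and mistakes

Let $m^i=\mathbb E x^i$ and $M^i=\sum_{j\ne i}m^j$.

**Definition 1.** The belief $\pi$ is a *strict cascade* if $|m^i|<1$ and $d^i:=|M^i|-\rho>0$ for all $i$. We then write $\chi^i$ for the sign of $M^i$ and call $b^i=(1+\chi^i)/2$ the *herd action*.

These beliefs satisfy strictly the inequalities that define the cascade set $\hat{\mathcal C}^{b}$ of [4]. Departing from $b^i$ for one period costs type $-\chi^i$ the amount $d^i$, and costs type $\chi^i$ the amount $d^i+2\rho$. A strict cascade requires $\rho<N-1$.

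**Definition 2.** There are *no ties* if $\sum_{j\ne i}\tilde m^j\ne\pm\rho$ for every $i$ and every choice of $\tilde m^j\in\{-1,m^j,1\}$.

The *loss* of player $i$ in a period is $(u^i)^+-a^iu^i$, which lies in $[0,B]$ for $B=2N$. Maximizing reward is equivalent to minimizing loss. An action is a mistake if its loss is positive, and *correct* otherwise.

Suppose that $u^i$ never vanishes. This holds if there are no ties, and also if $N$ is even and $\lambda<1/N$. Let $\sigma$ be the unique integer with the parity of $N$ such that $|\rho-\sigma|<1$, and put $\gamma=1-|\rho-\sigma|$. Then $0\le\sigma\le N-2$, and

$$\sigma\ge1\iff N\text{ is odd or }\lambda>1/N.$$

**Lemma 1.** *(i) The correct action of player $i$ is $1$ if $z^i\ge\sigma+1$ and $0$ if $z^i\le-\sigma-1$. Otherwise $|z^i|\le\sigma-1$ and it is correct to announce. Every mistake costs at least $\gamma$.*

*(ii) Let $\sigma\ge1$. If $|z^k|\ge\sigma+1$, all players have the same correct action as player $k$. Consequently, $x^{-k}$ and the correct action of $k$ always determine everyone's correct action.*

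*Proof:* See Appendix A.

## III. Equilibria that leave a cascade

By Lemma 1(ii), a fully informed and selfish player reveals his type whenever anybody needs it. This suggests holding one player in reserve while the others announce.

**Theorem 1.** *Let $\pi$ be a strict cascade with no ties, let $N$ be odd or $\lambda>1/N$, and suppose players know their types. Fix a player $k$, and assume that*

$$(T-2)\,\gamma\,\frac{1-|m^k|}{2}\;\mathbb P\Big(\sum_{l\ne i,k}x^l=\chi^i\sigma\Big)\ge d^i\qquad\text{for all }i\ne k. \tag{1}$$

*This holds for all large $T$. Then the following is a pure SPBE. In period 1, player $k$ plays $b^k$ and all others announce. Afterwards everyone acts myopically. In this equilibrium nobody makes a mistake from period 3 on.*

*Proof:* See Appendix A.

For example, take $N=3$, $\lambda=1/3$ and $m^i=0.6$. Under herding, all three players err in every period with probability $0.104$. Condition (1) already holds at $T=4$.

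We now let players learn their types gradually. Let $\epsilon_t=\max_i\mathbb E\,v(\xi^i_t)$, computed when $b$ is played before period $t$. This is the largest probability that a player misjudges his own type.

**Theorem 2.** *Let $\pi$ be a strict cascade with no ties, and let $N$ be odd or $\lambda>1/N$. There are positive constants $L_0,c_0,C$, depending only on $N$, $\lambda$ and $m$, with the following property. Suppose $\tau\ge1$ and $L=T-\tau+1$ satisfy*

$$L\ge L_0,\qquad L^2\epsilon_\tau\le c_0 .$$

*Then there is a sequential equilibrium in which $b$ is played before period $\tau$, and the expected total number of mistakes in periods $\tau+3,\dots,T$ is at most $CL^2\epsilon_\tau$.*

*Proof:* See Appendix B.

Let $\mathcal E_T$ be the infimum, over sequential equilibria, of the expected number of mistakes in period $T$. Put $\kappa=2\sqrt{p_0(1-p_0)}<1$.

**Corollary 1.** *Let $\pi$, $N$ and $\lambda$ be as in Theorem 2, and let $T\to\infty$.*

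*(i) $\mathcal E_T=O(\kappa^T)$.*

*(ii) Some sequential equilibrium has $O(\log T)$ expected mistakes over the whole game.*

*(iii) If $p_0=p_1>0$, then $\mathcal E_T=\Theta(\epsilon_T)$, and every strategy profile has $\Omega(\epsilon_T)$ expected mistakes in period $T$.*

*Proof:* See Appendix B.

### A. Remarks

**Remark:** The proof of [4, Theorem 2] verifies that herding solves the equilibrium fixed-point equation on $\hat{\mathcal C}^b$. Theorem 1 shows that herding need not be the only structured equilibrium there.

**Remark:** No punishment has to be enforced in Theorem 1. A false announcement sometimes convinces $k$ that his own type is irrelevant. His action then conceals it, in exactly the event in which the liar needs to know it.

**Remark:** Noise makes announcements retractable. A liar can wait to see whether his lie mattered and then pose as a player who has received new observations. To prevent this, Theorem 2 uses one or two reserve players, chosen so that a tempting lie may put the whole group into a new cascade. A retraction carries no information there.

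## IV. Limits on leaving a cascade

If $N$ is even and $\lambda<1/N$, each player's correct action is to follow the majority of the other types. A fully informed player then reveals nothing about himself. This defeats the construction above, and the next theorem shows that no other equilibrium can match it.

**Theorem 3.** *Let $N$ be even, let $\lambda<1/N$, and let $\pi$ be a strict cascade. There is $c>0$, depending only on $N$, $\lambda$ and $m$, such that for every $T$ and every Nash equilibrium, the expected number of mistakes in each period is at least $cT^{-3N/2}$.*

*Proof:* See Appendix C.

**Remark:** The bound holds even if players know their types. For small $\lambda$ and no ties, a group of $2n+1$ such players can eliminate mistakes entirely when $T$ is large. A group of $2n$ cannot do so at any horizon.

A second limit is that leaving a cascade may require a very long horizon.

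**Theorem 4.** *(i) Let $\pi$ be a strict cascade and put $\nu^i=\mathbb E(\rho-\chi^iz^i)^+$. If $(T-1)\nu^i<d^i$ for all $i$, then every Nash equilibrium plays $b$ in all periods almost surely.*

*(ii) Fix $\lambda$ and $\mu$ with $r:=\lambda/(1-\lambda)<\mu<1$. Suppose players know their types and $m^i=\mu$ for all $i$. Let $T_N$ be the shortest horizon at which some Nash equilibrium departs from $b$ with positive probability. Then*

$$\lim_{N\to\infty}\frac1N\log T_N=D\Big(\frac{1-r}{2}\,\Big\|\,\frac{1-\mu}{2}\Big).$$

*The limit is the same if only pure SPBEs are allowed.*

*Proof:* See Appendix D.

## V. Conclusion

In the game of [4], herding is forced in a strict cascade when the horizon is short. For long horizons and in the absence of ties, the group can reach exponentially small error in equilibrium exactly when $N$ is odd or $\lambda>1/N$. Equivalently, a player's own type must sometimes decide his full-information action.

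Three questions remain open. We prove no upper bound to accompany Theorem 3, and do not claim that its exponent is sharp. We do not show that the equilibria of Theorem 2 can be chosen structured. Finally, our games start in a cascade, and we have not studied how the prospect of leaving one changes play before it forms.

## Appendix A (Proofs of Lemma 1 and Theorem 1)

*Proof of Lemma 1.* The integer $z^i$ has the parity of $\sigma+1$, and $\sigma-1<\rho<\sigma+1$. This gives (i).

For (ii), suppose $z^k\ge\sigma+1$; the other sign is symmetric. For $i\ne k$ we have $z^i=z^k+x^k-x^i$. If $x^i=-1$, then $z^i\ge\sigma+1$. If $x^i=1$, then $z^i\ge\sigma-1\ge0$. In both cases $u^i>0$. If instead $|z^k|\le\sigma-1$, the correct action of $k$ reveals $x^k$, so all of $x$ is determined. ∎

*Proof of Theorem 1.* The probability in (1) is positive, because $\sigma\le N-2$ and $\sigma$ has the parity of $N-2$. So (1) holds for large $T$.

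Let $s$ be the sum of the announced types. After period 1, the belief about each $i\ne k$ is concentrated on his announcement and never changes. The belief about $k$ still has mean $m^k$, whatever he played. If $|s|\le\sigma-1$, his myopic action in period 2 is to announce, and the belief about him is fixed from then on. Otherwise his two types take the same action in every period, and the belief about him never changes.

Thus no action taken from period 2 on affects what the acting player later learns, and neither does the first action of $k$. Myopic play is therefore sequentially rational at all these information sets. By Lemma 1(ii), equilibrium losses vanish from period 3 on.

It remains to check the announcement of a player $i\ne k$. It does not affect his information in period 2. Type $\chi^i$ loses by lying in period 1 and cannot gain later.

Type $-\chi^i$ gains $d^i$ in period 1 by lying. On the event in (1), the lie gives $s=\chi^i(\sigma+1)$, so $x^k$ is never revealed. On that event $u^i=\chi^i(\sigma-\rho)+x^k$, which has the sign of $x^k$. In each of the last $T-2$ periods, either action then has expected loss at least $\gamma(1-|m^k|)/2$. By (1), the lie is unprofitable. ∎

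## Appendix B (Proofs of Theorem 2 and Corollary 1)

Positive constants $c$ and the constants in $O(\cdot)$ in the proof of Theorem 2 depend only on $N$, $\lambda$ and $m$.

Replacing every $x^i$ by $-x^i$ and every $a^i$ by $1-a^i$ preserves losses. It exchanges $p_0$ and $p_1$, but their order is not used in the proofs of Theorems 2 and 3. We use this symmetry freely.

### 1) Choice of reserves

Put $\Delta=\rho-\sigma$. Both $\sigma$ and $-\sigma$ are sums of $N-2$ signs, so the absence of ties gives $m^l\ne\pm\Delta$ for all $l$.

**Lemma 2.** *Up to symmetry, there is a set $K$ of players of one of the following kinds.*

- *(A) $K=\{k\}$, and $\chi^im^k>\Delta$ for all $i\ne k$.*
- *(B) $K=\{j,k\}$, $\sigma\le N-4$, all $\chi^i=1$, and $0<m^j,m^k<\Delta$.*
- *(C) $K=\{j,k\}$, $\sigma=1\le N-4$, $\rho<1$, $\chi^j=-1$, $\chi^k=1$, $m^j>1-\rho$ and $m^k<\rho-1$.*

*Proof.* Suppose first that all $\chi^i$ agree, say $\chi^i=1$. If some $m^k>\Delta$, then (A) holds. Otherwise all means are below $\Delta$. At least two are positive, since every $M^i>0$. Also $\rho<M^i<N-2+\Delta$, so $\sigma<N-2$, and $\sigma\le N-4$ by parity. This is (B).

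Now suppose both signs occur. Whenever $\chi^j=-1$ and $\chi^k=1$, we have $m^j-m^k=M^k-M^j>2\rho$. Hence $\rho<1$, so $\sigma=1$, $N$ is odd and $\Delta=\rho-1$. Moreover,

$$m^j>2\rho-1>\Delta,\qquad -m^k>2\rho-1>\Delta. \tag{2}$$

If one of the two signs belongs to a single player, he satisfies (A) by (2). Any player with $|m^l|<1-\rho$ also satisfies (A). In the remaining case $N\ge5$ and all $|m^l|>1-\rho$, so (2) gives (C). ∎

Call the members of $K$ *reserves* and the other players *announcers*. In every case $\sigma\le N-2|K|$.

### 2) Reference play

Consider the following fictitious play by players who know their types. Before $\tau$ they play $b$. In period $\tau$, announcers announce and reserves take their herd actions. In periods $\tau+1$ and $\tau+2$, everyone acts myopically, given his type and Bayesian inference from this play. We call this the *reference play*, and the public histories it can produce *reference histories*.

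At a reference history the types are independent, with means $\tilde m^l\in\{-1,m^l,1\}$. Since there are no ties, each myopic action is better than the alternative by at least a positive constant.

Let $s$ be the sum of the announced types. A reference outcome of period $\tau$ is *closing with sign $\chi$* if $s=\chi(\sigma+|K|)$ and $\chi=\chi^i$ for some announcer $i$. Let $\ell^i(x^i)$ be the expected loss of player $i$ in period $\tau+2$ of the reference play, given his type.

**Lemma 3.** *(i) A player's type and the reference actions through period $\tau+2$ determine his correct action.*

*(ii) We always have $\ell^i(x^i)<\rho$. If $i$ is a reserve, then $\ell^i(-\chi^i)=0$.*

*(iii) After a closing outcome with sign $\chi$, we have $\chi\sum_{l\ne i}\tilde m^l>\rho$ for every player $i$.*

*Proof.* We prove (i) and (ii) together. In case (A), the reserve takes his correct action in period $\tau+1$. By Lemma 1(ii), everyone knows his correct action in period $\tau+2$.

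In cases (B) and (C), if $|s|\ge\sigma+2$, then $z^k$ has the sign of $s$ and $|z^k|\ge\sigma+1$. So $s$ already determines all correct actions. By parity, it remains to consider $|s|\le\sigma$.

In case (B), both $|s+m^j|$ and $|s+m^k|$ are below $\sigma+\Delta=\rho$. Both reserves therefore announce in period $\tau+1$, and all types are known in period $\tau+2$.

In case (C), take $s=1$; the case $s=-1$ is symmetric, with $j$ and $k$ exchanged. Since $0<1+m^k<\rho$, player $j$ announces in period $\tau+1$. Player $k$ then knows $x$ and acts correctly in period $\tau+2$. Lemma 1(ii) gives (i).

In period $\tau+2$, any other player could act as if $x^k=-1$. This guess fails with probability $(1+m^k)/2<\rho/2$. A resulting mistake costs less than $2$, because changing $x^k$ moves $u^i$ by $2$ and must change its sign. Hence $\ell^i<\rho$.

Reserve $j$ of type $1$ loses nothing in period $\tau+2$: at $s=1$ his correct action is $1$, and at $s=-1$ he has learned $x^k$. Symmetrically, reserve $k$ of type $-1$ loses nothing. This proves (ii).

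For (iii), note that

$$\chi\sum_{l\ne i}\tilde m^l\ \ge\ \sigma+|K|-1+\chi\sum_{l\in K}m^l .$$

In case (A) the right side exceeds $\sigma+\Delta=\rho$. In case (B) it exceeds $\sigma+1>\rho$. In case (C) we have $|m^j+m^k|<\rho<1$, so it exceeds $1>\rho$. ∎

### 3) Construction of the assessment

We return to the actual game. Fix $\theta\in(0,1/2)$, to be chosen below. A player is *confident* of a type if he gives the opposite type probability at most $\theta$. We prescribe actions at three kinds of information sets.

- **R1.** Everyone plays $b$ before period $\tau$. If anyone fails to do so, everyone plays $b$ until the end.
- **R2.** If $b$ was played before $\tau$ and period $\tau$ is closing with sign $\chi$, everyone plays $(1+\chi)/2$ until the end.
- **R3.** At a reference history in period $\tau$, $\tau+1$ or $\tau+2$, a player who is confident of a type compatible with that history takes the reference action of that type.

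By Lemma 3(iii), R2 and R3 agree where both apply.

We complete these prescriptions by the standard perturbation argument [12], [13]. For small $\zeta>0$, give each prescribed action probability $1-\zeta$. Treat every other information set as a separate agent, who has his player's payoff and chooses an investment probability in $[\zeta,1-\zeta]$. This game has a Nash equilibrium. Let $\zeta\to0$ along a subsequence on which the strategies and Bayesian beliefs converge.

The limit is a consistent assessment, and its beliefs have the product form of Fact 1. At each unprescribed information set, the action is optimal given the continuation strategies. Under R1 and R2, action probabilities in the perturbed games do not depend on private histories. Public beliefs about types therefore do not change there, even after deviations.

### 4) Comparison with the reference play

Let $G$ be the event that every player is confident of his true type in each of the periods $\tau,\tau+1,\tau+2$. The process $v(\xi^i_t)$ is a supermartingale. So in each of these periods, a player fails to be confident with probability at most $\epsilon_\tau/\theta$, and is confident of the wrong type with probability at most $\epsilon_\tau$. Thus

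$$\mathbb P(G^c)\le\beta:=6N\epsilon_\tau/\theta .$$

On $G$, actual play through $\tau+2$ equals the reference play for the true types. Every reference history has reference probability at least $\min_x\mathbb P(x)>0$. For small $\beta$ we obtain the following.

> (∗) At every reference history through period $\tau+2$, the conditional law of the types and the current actions is within $O(\beta)$, in total variation, of its reference counterpart.

By Fact 1, (∗) describes each player's belief about the others, whatever his private history. We take $\beta$ small enough that the strict inequalities in Lemma 3(iii) also hold for the actual beliefs.

### 5) Sequential rationality

By backward induction, it suffices to show that each prescribed action is optimal when the player continues optimally afterwards.

Under R2, and after a violation of R1, the others' actions never carry information. The prescribed action is myopically best for both types, so it is optimal. Before $\tau$, a first violation of R1 yields less than playing $b^i$ until the end, which the player is always free to do.

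Now consider R3, with player $i$ confident of type $x^i$. Let $a$ be the reference action and $a'$ the other action. Let $Q(a)$ and $Q(a')$ be the least expected remaining losses after these actions, current period included, for a player who *knows* that his type is $x^i$.

The corresponding quantities for the confident player differ from these by at most $BL\theta$. Indeed, conditioning on the type changes the expected loss of any continuation strategy by at most that amount. Given the type, his future observations serve only as private randomization.

To bound $Q(a)$ from above, let the player follow the reference play through $\tau+2$ and then repeat the action given by Lemma 3(i). Applying (∗) at most three times shows that $Q(a)$ is at most his expected reference loss from now through $\tau+2$, plus $O(L\beta)$.

To bound $Q(a')$ from below, note that his current action does not affect the others' current actions. So it does not affect what he knows about $x^{-i}$ in the next period. If that period is $\tau+1$ or $\tau+2$, he cannot improve on the myopic reference loss in it by more than $O(\beta)$. All later losses are nonnegative.

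In periods $\tau+1$ and $\tau+2$, the action $a$ is myopically best by a constant margin. The two bounds give

$$Q(a')-Q(a)\ge c-O(L\beta). \tag{3}$$

In period $\tau$ they give

$$Q(a')-Q(a)\ge g-\ell^i(x^i)+\Phi-O(L\beta).$$

Here $g$ is the current expected loss of $a'$ minus that of $a$, and $\Phi\ge0$ is the least expected loss from period $\tau+2$ on after $a'$. There are three cases.

*The type is $\chi^i$.* Then $a=b^i$ and $g>2\rho$, while $\ell^i<\rho$. So (3) holds.

*The player is a reserve of type $-\chi^i$.* Then $a=b^i$, $g=d^i$ and $\ell^i=0$. So (3) holds.

*The player is an announcer of type $-\chi^i$.* Then $g=-d^i$. Since $\sigma\le N-2|K|$, the other announcers' types sum to $\chi^i(\sigma+|K|-1)$ with positive probability. If the others then take their reference actions, his lie makes the outcome closing, and by R2 he learns nothing more.

On this event, $\chi^iz^i\ge\sigma+1$ if all reserves have type $\chi^i$, and $\chi^iz^i=\sigma-1$ if they all have type $-\chi^i$. His correct actions in these two cases differ. By (∗), for small $\beta$ the closing outcome and both cases have probabilities bounded below. Hence $\Phi\ge c(L-2)$. Choosing the integer $L_0\ge4$ large enough gives (3) again.

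Set $\theta=c_1/L$, with $c_1$ so small that $2BL\theta$ is less than half the constant $c$ in (3). Then $L\beta=6NL^2\epsilon_\tau/c_1\le6Nc_0/c_1$. For small enough $c_0$, all the requirements on $\beta$ hold and the confident player strictly prefers $a$. The assessment is therefore a sequential equilibrium.

From period $\tau+3$ on, each player could repeat the action given by Lemma 3(i), using the type he considered more likely in period $\tau+2$. This action is correct on $G$. His equilibrium loss over those periods is therefore at most $BL\beta$. Each mistake costs at least $\gamma$, so the expected number of mistakes is at most $NBL\beta/\gamma=O(L^2\epsilon_\tau)$. ∎

### 6) Proof of Corollary 1

We have $v(\xi)\le\sqrt{\xi(1-\xi)}$. An observation with crossover probability $p$ multiplies the expectation of the right side by $2\sqrt{p(1-p)}\le\kappa$. Hence $\epsilon_t\le\kappa^{t-1}$.

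Taking $L=L_0$ in Theorem 2 gives, for large $T$,

$$\mathcal E_T\le CL_0^2\,\epsilon_{T-L_0+1}. \tag{4}$$

This proves (i). For (ii), take $\tau=O(\log T)$ with $T^2\epsilon_\tau\le c_0$. The expected number of mistakes is then at most $N(\tau+2)+Cc_0$.

For (iii), let $p_0=p_1=p$. Given $\xi^i_t=\xi$, the expectation of $v(\xi^i_{t+1})$ is

$$\min\{\xi(1-p),(1-\xi)p\}+\min\{\xi p,(1-\xi)(1-p)\}\ \ge\ 2p\,v(\xi).$$

So $\epsilon_{t+1}\ge2p\,\epsilon_t$, and (4) gives $\mathcal E_T=O(\epsilon_T)$.

Conversely, fix any strategy profile and a player $i$. Condition on the other players' types, initial beliefs and observations, and on all randomization devices. These are independent of $i$'s type, initial belief and observations. When $|z^i|\le\sigma-1$, acting correctly means guessing his own type. He therefore errs in period $T$ with probability at least $\mathbb P(|z^i|\le\sigma-1)\,\mathbb E\,v(\xi^i_T)$, and the first factor is a positive constant. ∎

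## Appendix C (Proof of Theorem 3)

Write $N=2n$. Here $\sigma=0$, and investing is correct for $i$ exactly when $z^i>0$. Fix a Nash equilibrium and consider only public histories of positive probability. Define

$$q^i(h)=\mathbb P(x^i=-1\mid h),\qquad e^i(h)=v\big(\mathbb P(z^i<0\mid h)\big),\qquad W(h)=\mathbb E\Big[\sum_ie^i(h_T)\Bigm|h\Big].$$

By Fact 1, the $q^i(h_t)$ are martingales whose increments are conditionally independent across players. Given $h_t$, the action of $i$ is independent of $z^i$, so he errs with probability at least $e^i(h_t)$. Since $e^i(h_t)$ is a supermartingale, it suffices to prove $W(h_1)\ge cT^{-3n}$.

Guessing each type separately shows that

$$e^j(h)\le\sum_{i\ne j}v(q^i(h)). \tag{5}$$

The plan is to show that a very small $W$ forces almost all remaining information to be disclosed in a single period. Nothing is then left to repay the players who disclose it.

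**Lemma 4.** *Let $\alpha=\gamma/(4BT)$.*

*(i) If $\mathbb P(z^j<0\mid h_t)\le\alpha$, player $j$ invests at $h_t$ almost surely.*

*(ii) If $t<T$ and $j$ plays $0$ at $h_t$ with positive probability, then*

$$\mathbb E[z^j\mid h_t]-\rho\le BT\,\mathbb E[e^j(h_{t+1})\mid h_t].$$

*Proof.* A Nash strategy is optimal at every information set of positive probability.

For (i), investing until the end loses at most $BT\alpha=\gamma/4$. Playing $0$ now loses at least $\gamma(1-\alpha)$, which is more.

For (ii), player $j$ could invest now and afterwards repeat the action most likely to be correct given $h_{t+1}$. Compared with playing $0$, this lowers his current loss by at least $\mathbb E[z^j\mid h_t]-\rho$. His later loss is at most the right side, because $e^j(h_{t+1})$ depends only on $h_t$ and the others' actions. ∎

Let $\eta=\eta_0/T$, where $\eta_0>0$ is a sufficiently small constant depending only on $N$, $\lambda$ and $m$. Let $q_{(1)}\le\dots\le q_{(2n)}$ be the numbers $q^i$ in increasing order.

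**Lemma 5.** *If $q_{(n)}(h)\le\eta$, then $W(h)\ge\frac14\,v\big(q_{(n+1)}(h)\big)^n$.*

*Proof.* All probabilities are conditional on $h$. Let $A$ consist of the $n$ players of lowest rank, let $j$ have rank $n+1$, and let $A'$ consist of the remaining $n-1$ players. Put $\Pi=\prod_{l\in A'}q^l(h)$, so that $\Pi\ge q^j(h)^{n-1}$.

The event $z^j<0$ requires $n$ players in $A\cup A'$ to have type $-1$. A union bound gives $\mathbb P(z^j<0)\le2^N\eta\,\Pi$.

Let $F$ be the event that the martingale $\mathbb P(z^j<0\mid h_t)$ stays at or below $\alpha$ from $h$ to $h_T$. By the maximal inequality,

$$\mathbb P(F^c)\le2^N\eta\,\Pi/\alpha\le\Pi/4$$

for small $\eta_0$. On $F$, Lemma 4(i) shows that the actions of $j$ are uninformative, so $q^j(h_T)=q^j(h)$.

Fix $i\in A$. Let $S$ be the event that all players in $A\setminus\{i\}$ have type $1$ and all players in $A'$ have type $-1$. Then $\mathbb P(S)\ge(1-\eta)^{n-1}\Pi\ge\Pi/2$. On $S$ we have $z^i=x^j$, so Fact 1 gives

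$$e^i(h_T)\ge v(q^j(h_T))\,\mathbb P(S\mid h_T).$$

Since $F$ is determined by $h_T$,

$$W(h)\ge v(q^j(h))\,\mathbb P(S\cap F)\ge v(q^j(h))\,\Pi/4 .$$

The bound on $\Pi$ completes the proof. ∎

*Proof of Theorem 3.* By symmetry, assume that at least $n$ players have $b^i=1$. Put $d=\min_id^i$. Choose $\delta>0$ with $4N\delta\le d$ and $2\delta\le q^i(h_1)\le1-2\delta$ for all $i$. We also require

$$\eta_0\le\delta,\qquad N\eta_0\le\delta^N/4,\qquad BN\eta_0<d/2 .$$

Set $\omega=\frac15(\eta/2)^{3n}$, and suppose for a contradiction that $W(h_1)\le\delta^N\omega/4$.

*Step 1: choosing a path.* The process

$$\prod_i\big(q^i(h_1)+\delta-q^i(h_t)\big)^+$$

is a submartingale, because its factors are nonnegative submartingales with conditionally independent increments. It takes values in $[0,1]$ and starts at $\delta^N$. Stopping it at its first zero shows that it stays positive through period $T$ with probability at least $\delta^N$.

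The probability that some player ever takes an action of probability below $\eta$, given the public history, is at most $NT\eta\le\delta^N/4$. The probability that the martingale $W(h_t)$ ever exceeds $\omega$ is also at most $\delta^N/4$.

So there is a path $h_1,\dots,h_T$ along which every individual action has conditional probability at least $\eta$, $W\le\omega$, and $q^i<q^i(h_1)+\delta$ for all $i$. The last property gives, along this path,

$$q^i(h_t)\le1-\delta\ \text{ for all }i,\qquad \mathbb E[z^j\mid h_t]-\rho\ge d/2\ \text{ whenever }b^j=1. \tag{6}$$

*Step 2: the critical period.* Initially $q_{(n)}>\eta$. Suppose this still held at $h_T$. Then, by (6), each sign of each $z^i$ would have probability at least $\eta^n$, giving $W(h_T)\ge\eta^n>\omega$. Hence there is $t<T$ with

$$q_{(n)}(h_t)>\eta\ge q_{(n)}(h_{t+1}).$$

Let $h'$ be any successor of $h_t$ in which each player's action has conditional probability at least $\eta/2$. Then $W(h')\le\omega(\eta/2)^{-2n}<\frac14(\eta/2)^n$. Lemma 5 gives

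$$q_{(n)}(h')\le\eta\quad\Longrightarrow\quad v\big(q_{(n+1)}(h')\big)<\eta/2. \tag{7}$$

Define

$$J=\{i:q^i(h_t)>\eta\},\qquad H=\{i:q^i(h_{t+1})<\eta/2\}.$$

The choice of $t$ gives $|J|\ge n+1$. Applying (7) and (6) to $h_{t+1}$ gives $|H|\ge n+1$.

*Step 3: almost everything is disclosed in period $t$.* Let $i\in H\cap J$. By the martingale property, the action that $i$ did not take on the path has probability greater than $\eta/2$ and leads to $q^i>\eta$.

We have $|H\cap J|\ge|H|-n+1$. Choose any $I\subseteq H\cap J$ with $|I|=|H|-n$, and obtain $h'$ from $h_{t+1}$ by switching the last actions of the players in $I$. Exactly $n$ players have $q^i(h')<\eta/2$. By (7), all the other players have $q^i(h')>1-\eta/2$.

A player outside $H$ would be one of these others. But he has $q^i(h')=q^i(h_{t+1})\le1-\delta$, which is impossible. So $H$ contains every player.

Any member of $J$ can therefore be included in $I$, and both of his actions lead to $v(q^i)<\eta/2$. For $i\notin J$, the conditional expectation of $v(q^i)$ after period $t$ is at most $q^i(h_t)\le\eta$. By (5), for every $j$ the conditional expectation of $e^j$ after period $t$ is at most $N\eta$.

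*Step 4: the contradiction.* Since $|J|\ge n+1$, some $j\in J$ has $b^j=1$. By Step 3, he takes both actions with positive probability at $h_t$. Lemma 4(ii) and (6) give

$$d/2\le BTN\eta=BN\eta_0,$$

contrary to the choice of $\eta_0$. Therefore $W(h_1)>\delta^N\omega/4$, which is a positive constant times $T^{-3n}$. ∎

## Appendix D (Proof of Theorem 4)

*(i)* Suppose $b$ has been played almost surely before period $t$. Then player $i$ still holds the prior belief about $x^{-i}$. Departing from $b^i$ raises his current loss by at least $d^i$. Playing $b^i$ until the end loses at most $\nu^i$ in each later period, whatever his type. Since $(T-t)\nu^i<d^i$, he plays $b^i$. The claim follows by induction.

*(ii)* Write $D$ for the divergence in the statement. Here $\rho=r(N-1)$ and $d^i=(N-1)(\mu-r)$. The Chernoff bound gives

$$\nu^i\le B\,\mathbb P(z^i\le\rho)\le2Ne^{-(N-1)D}.$$

By (i), $\liminf N^{-1}\log T_N\ge D$.

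For the upper bound, take $N$ so large that $\rho\ge2$, and fix two reserves $j,k$. In period 1 they invest and the others announce, with sum $s$. Afterwards everyone acts myopically, with the reserves' ties broken as follows. If $|s+\mu|\le\rho$, both reserves announce in period 2. Otherwise their actions never depend on their types.

As in Appendix A, only the first action of an announcer can affect what the acting player later learns. So the profile is a pure SPBE if truthful announcements are optimal.

Fix an announcer $i$, and let $s'$ be the sum of the other announcers' types. His announcement affects his information only on the events

$$S_+=\{\rho-1<s'+\mu\le\rho+1\},\qquad S_-=\{-\rho-1\le s'+\mu<-\rho+1\}.$$

On $S_+$ the reserves reveal their types only if he announces $-1$. On $S_-$ they do so only if he announces $1$.

Type $1$ has $u^i>2\rho-4\ge0$ on $S_+$, so the information is worthless to him there. Lying also costs him in period 1. He is therefore truthful.

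Type $-1$ has $u^i<3-2\rho<0$ on $S_-$, so he gains nothing there by lying. On $S_+$, he has $u^i>1-\mu$ if both reserves have type $1$, and $u^i\le-1-\mu$ if both have type $-1$. Without the information, he loses at least $(1-\mu)^3/4$ per period on this event. He is therefore truthful if

$$(T-2)\,\mathbb P(S_+)\,\frac{(1-\mu)^3}{4}\ge(N-1)(\mu-r).$$

For large $N$, the event $S_+$ specifies exactly one value of $s'$, and this value is $rN+O(1)$. Stirling's formula gives $\mathbb P(S_+)=e^{-ND+o(N)}$. So a pure SPBE that departs from $b$ exists at a horizon $e^{ND+o(N)}$. ∎
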